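\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pc}{\phi_{\mathrm{cut}}}
\newcommand{\um}{\underline{u}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{A Tight Polynomial Gap Between Cut Conditions and Exact Penalties in Byzantine-Resilient Decentralized Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm-penalized methods resist Byzantine agents by replacing the consensus constraint with an $a$-norm penalty on each link. The penalty must be large enough to be exact, but its size also determines the influence of an attacker. For scalar problems and for $a=1$, the smallest exact penalty can be read from the cuts of the network. This paper determines how much of that characterization survives for composite objectives with a shared nonsmooth regularizer. For $R$ reliable agents, a fixed $1<a<\infty$, a coordinate-separable regularizer, and unrestricted dimension, the worst-case ratio of the smallest exact penalty to the cut threshold is $\Theta(R^{1/a})$. The lower bound holds for the $1$-norm regularizer with quadratic costs on complete and star networks, where the ratio for smooth problems is at most two. If cuts are replaced by all partitions into at most $K$ clusters, the worst-case ratio is $(R/K)^{1/a}$ up to a factor $\mathcal{O}(\log R)$. For the non-separable $2$-norm regularizer, even $R-1$ clusters give no finite ratio, already in dimension two. As a consequence, there is a sparse problem on which every Euclidean penalty that lets \textit{Prox-DBRO-VR} converge exactly without attacks allows one Byzantine agent, adjacent to all reliable agents, to force a squared error $R-1$ times the level suggested by the cut threshold.
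\end{abstract}

\section{Introduction}
\subsection{Literature Review}
One way to make decentralized optimization resilient is to bound the force that a link can exert on an agent. Ben-Ameur, Bianchi, and Jakubowicz \cite{BBJ} achieve this with a total-variation penalty of weight $\phi$. \textit{RSA} \cite{RSA} applies such a penalty to federated learning, and Peng, Li, and Ling \cite{PLL} analyze a decentralized stochastic version with the $1$-norm. The framework \textit{Prox-DBRO-VR} of Hu et al.\ \cite{Hu} allows any $a$-norm and adds a shared nonsmooth regularizer $g$, with sparse learning as its main application. A recent extension treats gradient sketching and time-varying networks \cite{Hu26}.

The analysis in \cite{Hu} has two steps. A resilient consensus condition $\phi\ge\phi_{\min}$ is imposed to make the penalty \emph{exact}, meaning that the penalized and original problems have the same solution. The iterates are then shown to approach this solution up to a squared error proportional to $\phi^2$. The smallest exact penalty $\phi^*$ therefore determines the best guarantee that this approach can offer.

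The conditions in \cite{PLL,Hu,Hu26} are only meant to be sufficient. The closest sharp result is \cite[Theorem 1]{BBJ}. For scalar costs, smooth or not, it characterizes exactness by comparing the total subgradient of each group of agents with the number of links leaving that group. For vector variables, the dual problem is a network flow problem (see \cite{Jung} for the scalar duality), and cuts are no longer exact. Related phenomena are the duality gaps of nonlinear multicommodity flows \cite{BK} and the extreme points of vectorial total variation that take more than two values \cite{BIW}. For smooth costs, however, the loss is small. R\"acke's tree routing \cite{Racke} applies to vector demands and bounds it by $\mathcal{O}(\log R)$ in every norm, and multicommodity flows on expanders \cite{LR} attain this order for $a=\infty$. We are not aware of an earlier estimate of the loss in the presence of a shared nonsmooth regularizer.

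\subsection{Motivations}
The threshold $\phi_{\min}$ assigns the same subgradient of $g$ to all agents. At a sparse solution the agents may use different subgradients, and this can absorb much of their heterogeneity. A cut condition that uses this freedom is necessary for exactness, so it is the natural target for an improved consensus condition. There is also reason to expect the $1$-norm regularizer to be harmless: in scalar fused-lasso denoising it merely soft-thresholds the unregularized solution \cite{FHHT}. We ask how close to this target a consensus condition can come.

\subsection{Contributions}
Let $\pc$ be the cut threshold, and let $\phi_K$ be the smallest penalty under which no splitting into at most $K$ clusters is profitable. Then $\pc\le\phi_2\le\cdots\le\phi_R=\phi^*$.
\begin{enumerate}
\item For every $1<a<\infty$, we construct one $1$-norm-regularized quadratic problem, of dimension polynomial in $R$, with $\phi^*\ge c_a(R/K)^{1/a}\phi_K$ for all $K$ on complete and star networks (Theorem \ref{T1}). For $a=2$ on the complete network, it has $\pc=1$ and $\phi^*\ge\sqrt{R-1}$.

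\item For every connected network, coordinate-separable $g$, and $1\le a<\infty$, we prove $\phi^*\le C_aR^{1/a}\pc$ and $\phi^*\le C(R/K)^{1/a}(\ln R)\phi_K$ (Theorem \ref{T2}). For $a>1$, the first bound is optimal up to a constant depending on $a$, and the second is optimal up to the logarithm.

\item For $g=\beta\|\cdot\|_2$ in dimension two, we show that $\phi^*/\phi_{R-1}$ is unbounded on every connected network with $R\ge3$ (Theorem \ref{T3}). Thus separability cannot be dropped.

\item We turn the first construction into a lower bound on the error of \textit{Prox-DBRO-VR} under attack (Corollary \ref{C1}). This bound concerns norm-penalized updates, not arbitrary resilient algorithms.
\end{enumerate}
The upper bounds borrow tools from metric embedding: random hierarchical partitions \cite{Bartal,FRT}, the use of a ball holding most of the points \cite{LR,Rab}, and the coordinate-wise power (Mazur) map \cite{Mat}. The additional difficulty here is that all decompositions must preserve the sign of every coordinate.

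\subsection{Organization}
Section \ref{S2} defines the thresholds. Section \ref{S3} constructs the hard instance, and Section \ref{S4} states the results. Section \ref{S5} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{S2}
\subsection{Basic Notation}
The reliable agents form the set $\cR=\{1,\dots,R\}$, $R\ge2$, and $\cE$ is the set of undirected links between them. For $S\subseteq\cR$, $\partial S$ is the set of links with exactly one end in $S$. The exponent $b$ is defined by $1/a+1/b=1$.

An \emph{array} is a family $u=(u_i)_{i\in\cR}$ of vectors in $\mathbb{R}^n$. It is \emph{$K$-valued} if at most $K$ of the vectors $u_i$ are distinct. The array $1_S\otimes v$ equals $v$ on $S$ and zero elsewhere. Inequalities between vectors are coordinate-wise. We write
\[
T(u):=\sum_{(i,j)\in\cE}\|u_i-u_j\|_a .
\]

\subsection{Problem Statement}
The reliable agents seek
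\begin{equation}\label{orig}
\tilde x^*:=\arg\min_{\tilde x\in\mathbb{R}^n}\sum_{i\in\cR}\big(f_i(\tilde x)+g(\tilde x)\big).
\end{equation}
\begin{assumption}(Convexity and smoothness)\label{A1}
Each $f_i$ is strongly convex with a Lipschitz gradient, and $g:\mathbb{R}^n\to\mathbb{R}$ is convex.
\end{assumption}
\begin{assumption}(Network connectivity)\label{A2}
The graph $(\cR,\cE)$ is connected.
\end{assumption}
We call $g$ \emph{separable} if it is a sum of convex functions of single coordinates. The $1$-norm and the elastic net are examples.

\subsection{Resilient Consensus Thresholds}
The norm-penalized objective of \cite{Hu} is
\[
\Phi_\phi(x):=\sum_{i\in\cR}\big(f_i(x_i)+g(x_i)\big)+\phi\,T(x).
\]
Let $x^*:=1_\cR\otimes\tilde x^*$.
\begin{definition}
For $2\le K\le R$, $\phi_K$ is the least $\phi\ge0$ for which $x^*$ minimizes $\Phi_\phi$ over the $K$-valued arrays. The smallest exact penalty is $\phi^*:=\phi_R$. The cut threshold is
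\begin{equation}\label{cut}
\pc:=\max_{\emptyset\ne S\subsetneq\cR}\frac{\delta(S)}{|\partial S|},\qquad
\delta(S):=\min_{\xi\in\partial g(\tilde x^*)}\Big\|\sum_{i\in S}\big(\nabla f_i(\tilde x^*)+\xi\big)\Big\|_b .
\end{equation}
\end{definition}

\begin{remark}
Theorem 1 of \cite{Hu} uses
\[
\phi_{\min}=R^{3/2}|\cE|^{1/2}\max_i\|\nabla f_i(\tilde x^*)+\xi\|_\infty/\lambda_{\min}(\Pi).
\]
Here $\xi\in\partial g(\tilde x^*)$ is common to all agents, and $\lambda_{\min}(\Pi)$ is the least nonzero singular value of the incidence matrix $\Pi$. Two examples with $R=2$ and $\tilde x^*=0$ show why we do not use it as a benchmark. If $n=1$, $g=|\cdot|$, and the gradients are $\pm1/2$, then $\phi^*=0<\phi_{\min}$. If $g=0$ and the gradients are $\pm(1,\dots,1)$, then $\phi^*=n^{1/b}$ while $\phi_{\min}=2$. Hence, for $a>1$, that condition also needs a dimension-dependent correction.
\end{remark}

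\section{Instance Development}\label{S3}
\subsection{Connection to Existing Work}
Suppose that $g$ is differentiable at $\tilde x^*$, and put $\psi_i=\nabla f_i(\tilde x^*)+\nabla g(\tilde x^*)$. Exactness then means that the demands $\psi_i$ can be routed with a flow of $b$-norm at most $\phi$ on each link. On a tree the flow is unique, so $\phi^*=\pc$. On the complete network, the flow $(\psi_i-\psi_j)/R$ gives $\phi^*\le2\pc$.

The $1$-norm changes this routing problem. At a zero coordinate of $\tilde x^*$, an agent with a small gradient can absorb flow by adjusting its own subgradient. A set $S$ that contains one such absorbing agent shows no imbalance in that coordinate, although the flow must still reach that agent. We will give each coordinate a few absorbing agents. Each link then carries many coordinates, while each small cut detects only a few of them.

\subsection{The Hard Instance}
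Fix $1<a<\infty$ and $\mu>0$, and let $s:=\lceil b\rceil$. There is one coordinate for each tuple $\omega\in\cR^s$, and $Z_\omega$ denotes the set of entries of $\omega$. One further coordinate, labeled $0$, is used only in the attack. Thus $n=R^s+1$. Define
\begin{equation}\label{inst}
g(\tilde x)=R\|\tilde x\|_1,\qquad f_i(\tilde x)=\frac\mu2\|\tilde x\|_2^2-\langle c_i,\tilde x\rangle,\qquad
c_{i,0}=R+\mu,\qquad
c_{i,\omega}=\begin{cases}0,&i\in Z_\omega,\\ R+1,&i\notin Z_\omega.\end{cases}
\end{equation}
The average of $c_{i,\omega}$ over $i$ lies in $[0,(R^2-1)/R]\subset[0,R)$. Therefore $\tilde x^*=e_0$, the unit vector of coordinate $0$. The instance has condition number one and satisfies strict complementarity. Multiplying all functions by a constant gives any desired regularization weight without changing the ratios between thresholds.

\subsection{\textit{Prox-DBRO-VR} on the Hard Instance}
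Give each agent the single sample $f_i$. The \textit{SAGA} and \textit{LSVRG} estimators then equal $\nabla f_i$, and both algorithms of \cite{Hu} become
\begin{equation}\label{alg}
x_{i,k+1}=\mathbf{prox}_{\alpha_k,g}\Big\{x_{i,k}-\alpha_k\nabla f_i(x_{i,k})-\alpha_k\phi\sum_{j\in\mathcal{N}_i}\mathrm{D}(x_{i,k}-v_{ij,k})\Big\}.
\end{equation}
Here $\mathbf{prox}_{\alpha,g}\{z\}$ minimizes $g(\cdot)+\|\cdot-z\|_2^2/(2\alpha)$, and $\mathcal{N}_i$ contains all neighbors of $i$. The message $v_{ij,k}$ equals $x_{j,k}$ if $j$ is reliable and is arbitrary otherwise. The map $\mathrm{D}$ is the gradient of $\|\cdot\|_a$, with $\mathrm{D}(0):=0$. It is odd and satisfies $\|\mathrm{D}(z)\|_b\le1$.

\section{Threshold Analysis}\label{S4}
The thresholds depend on the costs only through the directional derivative
\[
J(u):=\sum_{i\in\cR}\ \max_{\xi\in\partial g(\tilde x^*)}\langle\nabla f_i(\tilde x^*)+\xi,\,u_i\rangle .
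\]

\subsection{Auxiliary Results}
\begin{lemma}(First-order characterization)\label{L1}
Suppose that Assumptions \ref{A1}--\ref{A2} hold.
\begin{enumerate}
\item[a)] $\phi_K$ is the least $\phi\ge0$ such that $J(u)+\phi T(u)\ge0$ for all $K$-valued $u$. Likewise, $\pc$ is the least $\phi\ge0$ for which this holds for all arrays $1_S\otimes v$. Moreover, $\pc\le\phi_2\le\cdots\le\phi_R<\infty$.
\item[b)] Let $g$ be separable. If every nonnegative array $u$ is a finite sum of nonnegative $K$-valued arrays $u^t$ with $\sum_tT(u^t)\le\Lambda T(u)$, then $\phi^*\le2\Lambda\phi_K$. If the summands have the form $1_S\otimes v$, then $\phi^*\le2\Lambda\pc$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{AppL1}.\end{IEEEproof}

The next two lemmas supply the decompositions. Both hold in every dimension.

\begin{lemma}(Nonnegative cut decomposition)\label{L2}
For $1\le a<\infty$, there is a constant $B_a$ such that every nonnegative array can be written as $u=\sum_{S\subseteq\cR}1_S\otimes v_S$ with $v_S\ge0$ and
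\[
\sum_{S:\ |S\cap\{i,j\}|=1}\|v_S\|_a\le B_aR^{1/a}\|u_i-u_j\|_a\qquad\text{for all }i\ne j .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{AppL2}.\end{IEEEproof}

\begin{lemma}(Nonnegative cluster decomposition)\label{L3}
There is an absolute constant $B$ with the following property. For $1\le a<\infty$ and $2\le K\le R$, every nonnegative array $u$ is a finite sum of nonnegative $K$-valued arrays $u^t$ with
\[
\sum_tT(u^t)\le B(R/K)^{1/a}(\ln R)\,T(u).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{AppL3}.\end{IEEEproof}

Lemma \ref{L3} relies on the following published theorem. A \emph{cluster tree} on a finite set has the whole set as its root and the singletons as its leaves, and each internal cluster is partitioned by at least two children.

\begin{proposition}(Fakcharoenphol, Rao, and Talwar \cite{FRT})\label{P1}
There is an absolute constant $C_0$ such that every metric $d$ on $N\ge2$ points admits a random cluster tree with labels $\Delta$ as follows. Leaves have label zero, $\Delta(C)\ge\diam C$ for every cluster, and each child has at most half the label of its parent. If $\Delta_{ij}$ is the label of the smallest cluster containing $i$ and $j$, then $\mathbb{E}[\Delta_{ij}]\le C_0(\ln N)\,d_{ij}$.
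\end{proposition}

\subsection{Main Results}
The network enters the lower bound through the least constant $\chi$ such that, for arrays of every dimension,
\begin{equation}\label{chi}
\frac1{R(R-1)}\sum_{i,j\in\cR}\|u_i-u_j\|_a\le\chi\,\frac{T(u)}{|\cE|}.
\end{equation}
Equidistant vectors show that $\chi\ge1$. The complete network has $\chi=1$, and the triangle inequality gives $\chi\le2$ for the star.

\begin{theorem}(Lower bound for the $1$-norm regularizer)\label{T1}
Let $1<a<\infty$ and suppose that Assumption \ref{A2} holds. The instance \eqref{inst} satisfies $\pc>0$ and
\begin{equation}\label{lower}
\phi^*\ge\frac1{4\lceil b\rceil\chi}\Big(\frac RK\Big)^{1/a}\phi_K\qquad\text{for all }2\le K\le R .
\end{equation}
For $a=2$ on the complete network, $\pc=1$ and $\phi^*\ge\sqrt{R-1}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{AppT1}.\end{IEEEproof}

\begin{theorem}(Resilient consensus condition)\label{T2}
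Suppose that Assumptions \ref{A1}--\ref{A2} hold, $g$ is separable, and $1\le a<\infty$. Then, in every dimension,
\[
\pc\le\phi^*\le2B_aR^{1/a}\pc,\qquad
\phi^*\le2B\Big(\frac RK\Big)^{1/a}(\ln R)\,\phi_K\quad(2\le K\le R).
\]
\end{theorem}
\begin{IEEEproof}
Summing the inequality of Lemma \ref{L2} over the links gives $\sum_ST(1_S\otimes v_S)\le B_aR^{1/a}T(u)$. Apply Lemma \ref{L1} to this decomposition and to that of Lemma \ref{L3}.
\end{IEEEproof}

\begin{remark}
Since $\phi_2\ge\pc$, Theorems \ref{T1}--\ref{T2} show that the worst-case value of $\phi^*/\pc$ over separable problems is $\Theta(R^{1/a})$ for each fixed $1<a<\infty$. The consensus condition of \cite{Hu} can thus be replaced by $\phi\ge2B_aR^{1/a}\pc$, and no condition $\phi\ge o(R^{1/a})\pc$ is sufficient. By \eqref{lower}, approximating $\phi^*$ by $\phi_K$ within a constant factor requires $K=\Omega(R)$.
\end{remark}

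\begin{remark}
The exponent tends to one as $a\downarrow1$, yet there is no gap at $a=1$. In that case $T$ is additive over coordinates, signs, and level sets, so the proof of Lemma \ref{L1} gives $\phi^*=\pc$, in agreement with \cite{BBJ}. The constant in \eqref{lower} vanishes, and the dimension of \eqref{inst} grows, as $a\downarrow1$.
\end{remark}

\begin{theorem}(Unbounded gap without separability)\label{T3}
Suppose that Assumption \ref{A2} holds, $R\ge3$, and $1\le a\le\infty$. For every $M>0$, there is an instance with $n=2$, $g=\beta\|\cdot\|_2$ for some $\beta>0$, and quadratic costs with identity Hessians, such that $\phi^*>M\phi_{R-1}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{AppT3}.\end{IEEEproof}

Finally, we translate Theorem \ref{T1} into an error floor. We call step-sizes \emph{admissible} if $0<\alpha_k\le1/\mu$ and $\sum_k\alpha_k=\infty$. This covers both the constant and the decaying step-sizes of \cite{Hu}.

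\begin{corollary}(Byzantine cost of exactness)\label{C1}
In the setting of Theorem \ref{T1}, let $\phi$ be a penalty for which some attack-free run of \eqref{alg} with admissible step-sizes converges to $x^*$. Add one Byzantine agent that is adjacent to all reliable agents and sends $x_{i,k}+e_0$ to agent $i$. Then every run with this $\phi$ and admissible step-sizes satisfies
\[
\liminf_{k\to\infty}\frac1R\|x_k-x^*\|_2^2\ \ge\ \frac{\phi^2}{\mu^2}\ \ge\ \frac{(R/K)^{2/a}}{(4\lceil b\rceil\chi)^2}\cdot\frac{\phi_K^2}{\mu^2}\qquad(2\le K\le R).
\]
For $a=2$ on the complete network, the left side is at least $(R-1)\pc^2/\mu^2$.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{AppC1}.\end{IEEEproof}

\section{Conclusion}\label{S5}
For an $a$-norm penalty with $1<a<\infty$, a shared separable regularizer raises the worst-case loss of the cut condition from at most logarithmic to $\Theta(R^{1/a})$. A non-separable regularizer can make the loss unbounded. On the sparse instance constructed here, the extra penalty needed for exactness becomes extra error under attack. Two questions remain open: whether the logarithm in Theorem \ref{T2} is needed for intermediate $K$, and how the gap depends jointly on $R$ and $n$.

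\appendices
\section{Proof of Lemma \ref{L1}}\label{AppL1}
a) The function $\tau\mapsto\Phi_\phi(x^*+\tau u)$ is convex, and its right derivative at zero is $J(u)+\phi T(u)$. For $\tau>0$, the array $x^*+\tau u$ is $K$-valued exactly when $u$ is. This proves the claim about $\phi_K$.

By the minimax theorem, $\max_{\|v\|_a\le1}\{-J(1_S\otimes v)\}=\delta(S)$. Also $T(1_S\otimes v)=|\partial S|\,\|v\|_a$, and $\delta(\cR)=0$ by optimality in \eqref{orig}. This proves the claim about $\pc$, and the ordering follows.

Connectivity gives $\|u_i-u_1\|_a\le T(u)$. Hence, whenever $\sum_i\psi_i=0$,
\begin{equation}\label{zero}
\sum_i\langle\psi_i,u_i\rangle=\sum_i\langle\psi_i,u_i-u_1\rangle\ge-T(u)\sum_i\|\psi_i\|_b .
\end{equation}
Taking $\psi_i=\nabla f_i(\tilde x^*)+\xi$, with $\xi$ attaining $\delta(\cR)=0$, shows that $\phi_R<\infty$.

b) For separable $g$, $J$ is a sum of positively homogeneous functions of single entries of the array. Hence $J(u)=J(u^+)+J(-u^-)$, where $u^\pm$ are the positive and negative parts. Moreover, $J$ is additive on nonnegative arrays and on nonpositive arrays. Decomposing $u^+$ and $u^-$ and applying part a) to each summand gives
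\[
J(u)\ge-\phi_K\Lambda\big(T(u^+)+T(u^-)\big)\ge-2\Lambda\phi_KT(u).
\]
The same argument applies to $\pc$.

\section{Proof of Lemma \ref{L2}}\label{AppL2}
In this appendix and the next, $\|\cdot\|=\|\cdot\|_a$ and $d_{ij}=\|u_i-u_j\|$. We merge agents with equal vectors, so that $d$ is a metric on at most $R$ points. For a nonempty set $C$, let $\um(C)$ be the coordinate-wise minimum of $u_i$ over $i\in C$. Every coordinate of this minimum is attained in $C$, so
\begin{equation}\label{box}
h(C):=\max_{i\in C}\|u_i-\um(C)\|\le\max_{i\in C}\Big(\sum_{j\in C}d_{ij}^a\Big)^{1/a}\le|C|^{1/a}\diam C .
\end{equation}
For $\emptyset\ne P\subseteq C$, we have $\um(P)-\um(C)\ge0$ and $\|\um(P)-\um(C)\|\le h(C)$.

Set
\[
q=0.9^{1/a},\qquad A=\frac9{1-q},\qquad B_a=\frac{4A\,(2a4^{a+1}+3)}{1-q}.
\]
We prove by induction on $N=|C|$ that there are vectors $v_S\ge0$, $S\subseteq C$, such that for all $i\in C$ and all $j\in C\setminus\{i\}$,
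\begin{subequations}
\begin{align}
u_i-\um(C)&=\sum_{S\ni i}v_S,\label{I1}\\
\sum_{S\ni i}\|v_S\|&\le AN^{1/a}\diam C,\label{I2}\\
\sum_{S:\ |S\cap\{i,j\}|=1}\|v_S\|&\le B_aN^{1/a}d_{ij}.\label{I3}
\end{align}
\end{subequations}
Taking $C=\cR$ and adding the constant array $1_\cR\otimes\um(\cR)$ then proves the lemma. The case $N=1$ is trivial, so let $N\ge2$. By convexity of the norm, it suffices to construct random vectors $v_S$ that always satisfy \eqref{I1}--\eqref{I2} and satisfy \eqref{I3} in expectation.

{\bf Part I: A central ball.}
Let $\rho$ be the least radius of a closed ball that is centered at a point of $C$ and contains more than $N/2$ points of $C$. Let $z$ be its center. Then $\rho>0$, and every point has at most $N/2$ points at distance less than $\rho$.

We partition $C':=\{i\in C:\|u_i-z\|\le2\rho\}$ into cells. Put $y_i=(u_i-z)/(2\rho)$, and let $\mathsf{M}$ apply $t\mapsto\operatorname{sign}(t)|t|^a$ to each coordinate. For real $t,t'$,
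\[
2^{1-a}|t-t'|^a\le|\mathsf{M}t-\mathsf{M}t'|\le a|t-t'|\max\{|t|,|t'|\}^{a-1}.
\]
Since $\|y_i\|\le1$, summation and H\"older's inequality give
\[
2^{1-a}\Big(\frac{d_{ij}}{2\rho}\Big)^a\le\|\mathsf{M}y_i-\mathsf{M}y_j\|_1\le\frac{a\,d_{ij}}{\rho}.
\]
Cut each coordinate axis at the points of an independent Poisson process of intensity $4^a$. Put two points in the same cell if no cut separates their images $\mathsf{M}y_i$ and $\mathsf{M}y_j$. This happens with probability $\exp(-4^a\|\mathsf{M}y_i-\mathsf{M}y_j\|_1)$, which is at most $e^{-2}$ when $d_{ij}\ge\rho$.

The cell of a given point thus has expected size at most $(1+e^{-2})N/2<0.6N$. The expected sum of the squared cell sizes is therefore at most $0.6N^2$. By Markov's inequality, all cells have size at most $0.9N$ with probability at least $1-0.6/0.81>1/4$. We condition on this event. Then, for $i,j\in C'$,
\begin{equation}\label{sep}
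\Pr[i,j\text{ lie in different cells}]\le a4^{a+1}d_{ij}/\rho .
\end{equation}

{\bf Part II: The decomposition.}
Let $U$ be independent and uniform on $[0,1]$. For integers $t\ge0$, put
\[
r_t=\rho\,2^{t+U},\qquad O_t=\{i\in C:\|u_i-z\|\le r_t\}.
\]
The \emph{pieces} of level $0$ are the nonempty intersections of the cells with $O_0$. For $t\ge1$, the shell $O_t\setminus O_{t-1}$, if nonempty, is the piece of level $t$. The pieces partition $C$. Each has at most $0.9N$ points, because $|O_0|>N/2$.

If $i$ belongs to a piece $P$ of level $t$, then
\[
u_i-\um(C)=\big[u_i-\um(P)\big]+\big[\um(P)-\um(O_t)\big]+\sum_{l\ge t}\big[\um(O_l)-\um(O_{l+1})\big],
\]
with finitely many nonzero terms. Decompose the first bracket on $P$ by induction. Assign the second bracket to the set $P$, and the $l$-th summand to the set $O_l$. Contributions to the same set are added. This gives \eqref{I1}.

By induction and \eqref{box}, the vectors at $i$ arising from the first two brackets have total norm at most
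\begin{equation}\label{b1}
(Aq+1)N^{1/a}\min\{2r_t,\diam C\}.
\end{equation}
Again by \eqref{box}, for every $t'\ge0$,
\begin{equation}\label{b2}
\sum_{l<t'}\|\um(O_l)-\um(O_{l+1})\|\le N^{1/a}\sum_{l<t'}2r_{l+1}\le4N^{1/a}r_{t'}.
\end{equation}
Let $t'$ be the first index with $O_{t'}=C$. Either $t'=0$ and the sum is empty, or $r_{t'}=2r_{t'-1}\le2\diam C$. The total at $i$ is therefore at most $(Aq+9)N^{1/a}\diam C$. Since $Aq+9=A$, this is \eqref{I2}.

{\bf Part III: Separation cost.}
If $i$ and $j$ lie in the same piece, only the sets obtained by induction can separate them. Their cost is at most $B_aqN^{1/a}d_{ij}$.

Otherwise, let $t$ be the larger of their two levels. By \eqref{b1}--\eqref{b2}, the cost is at most $(4Aq+8)N^{1/a}r_t\le4AN^{1/a}r_t$. If $t=0$, then $r_t\le2\rho$ and the points lie in different cells. If $t\ge1$, then $r_{t-1}=r_t/2$ lies in the interval $I$ between $\|u_i-z\|$ and $\|u_j-z\|$. This interval has length at most $d_{ij}$, and
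\[
\mathbb{E}\sum_{l\ge0}2r_l\,1_{\{r_l\in I\}}=\int_\rho^\infty2r\,1_{\{r\in I\}}\frac{dr}{r\ln2}\le3d_{ij}.
\]
Together with \eqref{sep}, this bounds the expected cost by
\[
\big(B_aq+4A(2a4^{a+1}+3)\big)N^{1/a}d_{ij}=B_aN^{1/a}d_{ij},
\]
which proves \eqref{I3}.

\section{Proof of Lemma \ref{L3}}\label{AppL3}
We may assume that $u$ is not constant. By Proposition \ref{P1}, fix a cluster tree with
\begin{equation}\label{tree}
\sum_{(i,j)\in\cE}\Delta_{ij}\le C_0(\ln R)\,T(u).
\end{equation}
Put $M=6R/K$ and $H=5M^{1/a}$. Define $w(C)=(h(C)/\Delta(C))^a$ for internal clusters and $w(C)=0$ for leaves. By \eqref{box}, $w(C)\le|C|$. Call a cluster \emph{narrow} if $h(C)\le H\Delta(C)$ and \emph{wide} otherwise. Leaves are narrow, and wide clusters have $w(C)>5^aM$.

{\bf Part I: Counting wide clusters.}
For an internal cluster $C$, let $\mathcal{W}(C)$ be the smallest family that contains $C$ and every wide child of each of its members. Let $\mathcal{F}(C)$ consist of the narrow children of members of $\mathcal{W}(C)$. The clusters in $\mathcal{F}(C)$ partition $C$. We claim that
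\begin{equation}\label{count}
|\mathcal{W}(C)|\le1+R/M .
\end{equation}
Let $P$ be internal, let $i\in P$, and let $P'$ range over the children of $P$. The vector $u_i-\um(P)\ge0$ is the coordinate-wise maximum of the vectors $u_i-\um(P')$. Hence
\[
h(P)^a\le\sum_{P'}\big(\Delta(P)+h(P')\big)^a.
\]
Dividing by $\Delta(P)^a$ and using convexity of $t\mapsto t^a$ gives
\[
w(P)\le\sum_{P'}\Big(1+\frac{w(P')^{1/a}}2\Big)^a\le\sum_{P'}\frac{2^a+w(P')}2 .
\]
Sum this over $P\in\mathcal{W}(C)$, and write $W$ for the sum of the left sides. There are at most $2R$ children in total. Those in $\mathcal{W}(C)$ have total weight at most $W$, and those in $\mathcal{F}(C)$ have total weight at most $R$. Thus $W\le2^aR+(W+R)/2$, so $W\le(2^{a+1}+1)R\le5^aR$. Every member of $\mathcal{W}(C)$ other than $C$ is wide, and \eqref{count} follows.

{\bf Part II: The decomposition.}
Group the clusters of $\mathcal{F}(C)$ into \emph{blocks} as follows. A cluster with at least $M$ points is a block by itself. The remaining clusters are merged greedily with their siblings into blocks of fewer than $2M$ points, leaving at most one block of fewer than $M$ points per parent. By \eqref{count}, there are at most $2R/M+1=K/3+1$ blocks. If a block $Q$ consists of children of $P$, then narrowness or \eqref{box} gives
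\begin{equation}\label{block}
h(Q)\le H\Delta(P).
\end{equation}

To \emph{process} $C$, emit the following nonnegative arrays.
\begin{itemize}
\item One array equal to $\um(Q)-\um(C)$ on each block $Q$ and to zero outside $C$. It takes at most $\lfloor K/3\rfloor+2\le K$ values.
\item For each $D\in\mathcal{F}(C)$, the array $1_D\otimes(\um(D)-\um(Q))$, where $Q$ is the block containing $D$.
\end{itemize}
Then process every $D\in\mathcal{F}(C)$ that is not a leaf. We start by emitting $1_\cR\otimes\um(\cR)$ and processing the root. By telescoping, the emitted arrays sum to $u$.

{\bf Part III: Separation cost.}
When a narrow cluster $D$ is processed, the arrays emitted at that step have total norm at most $2h(D)\le2H\Delta(D)$ at any one point. All clusters processed below $D$ are narrow, and their labels at least halve at each step. Hence the arrays emitted at $D$ and below have total norm at most $4H\Delta(D)$ at any one point.

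Fix distinct points $i,j$, and let $C$ be the last processed cluster containing both. They lie in different clusters $D_i,D_j\in\mathcal{F}(C)$, with blocks $Q_i,Q_j$. The parents of $D_i$ and $D_j$ have labels at most $\Delta_{ij}$. The emitted arrays contribute to the difference between $i$ and $j$ as follows.
\begin{itemize}
\item Arrays emitted above $C$, or at clusters containing neither point, contribute zero.
\item The first array emitted at $C$ contributes at most $h(Q_i)+d_{ij}+h(Q_j)\le(2H+1)\Delta_{ij}$, by \eqref{block}.
\item The other arrays emitted at $C$ contribute at most $h(Q_i)+h(Q_j)\le2H\Delta_{ij}$.
\item The arrays emitted at or below $D_i$ and $D_j$ contribute at most $4H(\Delta(D_i)+\Delta(D_j))\le4H\Delta_{ij}$.
\end{itemize}
The total is at most $9H\Delta_{ij}\le270(R/K)^{1/a}\Delta_{ij}$. Summing over the links and using \eqref{tree} proves the lemma with $B=270C_0$.

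\section{Proof of Theorem \ref{T1}}\label{AppT1}
Write $\nu=R^s$. Coordinate $0$ contributes nothing to $J$, so $J=\sum_\omega J_\omega$ with
\begin{equation}\label{Jw}
J_\omega(u)=\sum_{i\notin Z_\omega}\big(R|u_{i,\omega}|-(R+1)u_{i,\omega}\big)+R\sum_{i\in Z_\omega}|u_{i,\omega}| .
\end{equation}

{\bf Part I: Cuts.}
Consider the minimization in \eqref{cut} one coordinate at a time. If $S\cap Z_\omega=\emptyset$, the least absolute value in coordinate $\omega$ is $|S|$. Otherwise it is zero, because $(R+1)(|S|-1)\le R|S|$. Therefore
\begin{equation}\label{dS}
\delta(S)=|S|\,(R-|S|)^{s/b},
\end{equation}
and $\pc>0$. If $R<2s$, the factor in \eqref{lower} is less than one and the claim follows from $\phi^*\ge\phi_K$. In Parts II and III we assume $R\ge2s$.

{\bf Part II: A profitable deviation.}
Let $u_{i,\omega}=1$ for $i\notin Z_\omega$, and let all other entries be zero. By \eqref{Jw} and Bernoulli's inequality,
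\[
-J(u)=R\nu(1-1/R)^s=(R-1)\nu(1-1/R)^{s-1}\ge(R-1)\nu/2 .
\]
The vectors $u_i$ and $u_j$ can differ only at tuples containing $i$ or $j$, and there are at most $2s\nu/R$ such tuples. Hence $T(u)\le|\cE|(2s\nu/R)^{1/a}$. Lemma \ref{L1} gives
\begin{equation}\label{star}
\phi^*\ge\frac{(R-1)\nu^{1/b}}{2|\cE|}\Big(\frac R{2s}\Big)^{1/a}.
\end{equation}

{\bf Part III: Deviations with few clusters.}
Let $u$ be constant on each part of a partition of $\cR$ into at most $K$ parts. For each $\omega$, choose a largest part $P_\omega$ among those meeting $Z_\omega$, and choose $j\in P_\omega\cap Z_\omega$. We have $R|t|-(R+1)t\ge-t$ for all real $t$, and $R|u_{j,\omega}|\ge(R-|Z_\omega|)u_{j,\omega}$. So \eqref{Jw} yields
\begin{equation}\label{route}
-J_\omega(u)\le\sum_{i\notin Z_\omega}(u_{i,\omega}-u_{j,\omega})\le\frac1{|P_\omega|}\sum_{l\in P_\omega}\sum_{i\in\cR}|u_{i,\omega}-u_{l,\omega}| .
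\end{equation}

Fix a part $P$ and put $p=|P|/R$. If $P_\omega=P$, then some entry of $\omega$ lies in $P$, and all entries lie in parts no larger than $P$. Such parts contain at most a fraction $\min\{1,Kp\}$ of the agents. Since $s\ge b$,
\[
\#\{\omega:P_\omega=P\}\le s\nu p\,\min\{1,Kp\}^{s-1}\le s\nu p\,(Kp)^{b-1}=s\nu K^{b-1}p^b .
\]
H\"older's inequality now gives
\[
\frac1{|P|}\sum_{\omega:\,P_\omega=P}|u_{i,\omega}-u_{l,\omega}|\le\frac{(s\nu)^{1/b}K^{1/a}}R\,\|u_i-u_l\|_a .
\]
Sum over $i\in\cR$, $l\in P$, and all parts $P$. By \eqref{route} and \eqref{chi},
\[
-J(u)\le\frac{\chi(R-1)(s\nu)^{1/b}K^{1/a}}{|\cE|}\,T(u).
\]
By Lemma \ref{L1}, the coefficient of $T(u)$ is an upper bound on $\phi_K$. Comparing it with \eqref{star} gives
\[
\frac{\phi^*}{\phi_K}\ge\frac{(R/K)^{1/a}}{2^{1+1/a}s\chi},
\]
which implies \eqref{lower}.

{\bf Part IV: The Euclidean case.}
Let $a=b=s=2$ on the complete network, with any $R\ge2$. By \eqref{dS}, $\delta(S)=|\partial S|$, so $\pc=1$. The array of Part II has $-J(u)=R(R-1)^2$. Any two of its vectors differ in exactly $2\big((R-1)^2-(R-2)^2\big)=4R-6$ coordinates. Therefore
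\[
\phi^*\ge\frac{2(R-1)}{\sqrt{4R-6}}\ge\sqrt{R-1}.
\]

\section{Proof of Theorem \ref{T3}}\label{AppT3}
Put $z_i=i-(R+1)/2$, $V=\sum_iz_i^2$, and $\sigma=(V-1/4)/R>0$. Define
\[
g=\beta\|\cdot\|_2,\qquad f_i(\tilde x)=\tfrac12\|\tilde x\|_2^2-\langle c_i,\tilde x\rangle,\qquad c_i=\Big(z_i,\ \beta-\frac\sigma{2\beta}\Big).
\]
We fix the network and let $\beta\to\infty$. For large $\beta$, the average of the $c_i$ has Euclidean norm less than $\beta$. Hence $\tilde x^*=0$ and
\[
J(u)=\sum_i\big(\beta\|u_i\|_2-\langle c_i,u_i\rangle\big).
\]

For $u_i=\big(z_i,\sqrt{\beta^2-z_i^2}\big)$, expanding the square root gives
\[
J(u)\to\frac{R\sigma-V}2=-\frac18,\qquad T(u)\to\sum_{(i,j)\in\cE}|z_i-z_j|\le R|\cE| .
\]
Thus $\liminf_{\beta\to\infty}\phi^*\ge1/(8R|\cE|)$.

Now let $u$ be constant on each part of a partition into at most $R-1$ parts. Let $\bar z_i$ be the average of $z$ over the part containing $i$. Some part has at least two members, so
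\[
V-\sum_i\bar z_i^2=\sum_i(z_i-\bar z_i)^2\ge\frac12 .
\]
Hence $\tau:=\sigma-R^{-1}\sum_i\bar z_i^2\ge1/(4R)$. The vectors $\xi_i=\big(\bar z_i,\ \beta-(\bar z_i^2+\tau)/(2\beta)\big)$ satisfy
\[
\|\xi_i\|_2^2=\beta^2-\tau+\frac{(\bar z_i^2+\tau)^2}{4\beta^2}\le\beta^2
\]
for large $\beta$, uniformly over the finitely many partitions. Therefore $J(u)\ge\sum_i\langle\xi_i-c_i,u_i\rangle$.

The first coordinates contribute zero to this sum, because $u$ is constant on each part. The second coordinates of $\xi_i-c_i$ equal $(\sigma-\tau-\bar z_i^2)/(2\beta)$. They sum to zero and are $\mathcal{O}(1/\beta)$. By \eqref{zero}, $J(u)\ge-\mathcal{O}(1/\beta)\,T(u)$. Thus $\phi_{R-1}\to0$ while $\phi^*$ stays bounded away from zero.

\section{Proof of Corollary \ref{C1}}\label{AppC1}
We first show that $\phi\ge\phi^*$. In the attack-free run, the proximal step in \eqref{alg} provides $\xi_{i,k}\in\partial g(x_{i,k+1})$ such that
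\[
x_{i,k}-x_{i,k+1}=\alpha_k\Big(\nabla f_i(x_{i,k})+\xi_{i,k}+\phi\sum_{j\in\mathcal{N}_i}\mathrm{D}(x_{i,k}-x_{j,k})\Big).
\]
Fix an array $u$. Since $\mathrm{D}$ is odd and has $b$-norm at most one,
\[
\langle x_k-x_{k+1},u\rangle\le\alpha_k\Big(\sum_i\langle\nabla f_i(x_{i,k})+\xi_{i,k},u_i\rangle+\phi T(u)\Big).
\]
The vectors $\xi_{i,k}$ are bounded, and their limit points lie in $\partial g(\tilde x^*)$ because $x_k\to x^*$. The upper limit of the expression in parentheses is thus at most $J(u)+\phi T(u)$. If this number were negative, summing over $k$ would give $\langle x_0-x_k,u\rangle\to-\infty$, contradicting convergence. Lemma \ref{L1} now yields $\phi\ge\phi^*$.

Under the attack, each reliable agent has the additional term $\mathrm{D}(-e_0)=-e_0$. Let $\bar x_k$ be the average of coordinate $0$ over the reliable agents. The terms from reliable links cancel in this average. The proximal step is soft-thresholding, which lowers a coordinate by at most $\alpha_kR$. Hence
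\[
\bar x_{k+1}\ge\bar x_k-\alpha_k(\mu\bar x_k-R-\mu-\phi)-\alpha_kR=(1-\alpha_k\mu)\bar x_k+\alpha_k\mu\Big(1+\frac\phi\mu\Big).
\]
For admissible step-sizes, this implies $\liminf_k\bar x_k\ge1+\phi/\mu$. Since $R^{-1}\|x_k-x^*\|_2^2\ge(\bar x_k-1)^2$, the first inequality of the corollary follows. The remaining claims follow from $\phi\ge\phi^*$ and Theorem \ref{T1}.

\end{document}
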